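# Lower bounds and algorithms for popular and stable matchings close to a master list

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that deleting $k$ of the $N$ agents of a strict preference system leaves preferences that follow a master list. Schlotter (2022) showed that several hard matching problems can then be solved in time $N^{k+O(1)}$. We study how far this can be improved. In general graphs, deciding whether there is a perfect popular matching with at most one blocking edge is W[1]-hard with parameter $k$, and it has no $f(k)N^{o(k)}$ algorithm under the Exponential Time Hypothesis. The hardness disappears without odd cycles or without the blocking edge. In bipartite graphs, a maximum-utility popular matching with a constant number of blocking edges can be found in $3^k$ times polynomial time. In general graphs, stable matchings can be counted, and one of maximum weight found, in $2^{O(k\log k)}$ times polynomial time. We also answer an open question by showing that the maximum number of stable matchings in a strict system within $k$ swaps of a master list is exactly $2^{\lfloor k/2\rfloor}$.

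## 1 Introduction

In a preference system, the vertices of a graph are agents who rank their neighbors. If all rankings are restrictions of one strict order, called a master list, then the stable matching is unique, and many otherwise hard problems become easy.

Schlotter [20] asked how much of this survives when a system is only close to having a master list. She measured the distance by the number of swaps, edge deletions, or vertex deletions needed to obtain one. The vertex distance $\Delta^{\mathrm{vert}}$ is the smallest of the three, since it allows a few agents to rank, and be ranked, arbitrarily. She gave algorithms for optimizing over stable matchings, and over popular matchings with a constant number of blocking edges. They are fixed-parameter tractable (FPT) in the swap and edge distances, but take time $N^{k+O(1)}$ on $N$ agents when $\Delta^{\mathrm{vert}}=k$.

These algorithms enumerate candidate matchings, and an example in [20] with $\binom{N/2}{k}$ stable matchings shows that enumeration cannot be much faster. That example does not bound the complexity of the problems themselves. In this work we determine which of them need $k$ in the exponent.

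### 1.1 Our contribution

All our results concern strict preferences.

Our main result is a lower bound for popular matchings in non-bipartite graphs (Theorem 8). We reduce $k$-Clique to finding a perfect popular matching with at most one blocking edge. The resulting system has vertex distance at most $k$, and for fixed $k$ its number of agents is linear in the number of vertices of the input graph. Under the Exponential Time Hypothesis (ETH), the exponent in [20] is therefore optimal up to a constant factor.

We then show that the problem becomes FPT in $\Delta^{\mathrm{vert}}$ if the graph is bipartite and the number of blocking edges is constant (Theorem 11), or if no blocking edge is allowed (Theorem 13). The latter theorem covers all five stable matching problems named in [20, Section 5.1]. Neither algorithm needs to know which agents to delete. This matters because finding them is W[2]-hard [20].

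Finally, the maximum number of stable matchings at swap distance at most $k$ was placed between $2^{\lfloor k/2\rfloor}$ and $2^k$ in [20], and its value was left open. We prove that the lower value is correct (Theorem 12).

### 1.2 Related work

Schlotter and Cseh [21] introduced maximum-utility popular matchings with bounded instability. They proved NP-hardness for one blocking edge, and W[1]-hardness under master lists when the number of blocking edges is the parameter. Neither result decides the case where that number is constant and the parameter is the distance from a master list. From their work we borrow the device of forcing a blocking edge by requiring a perfect matching. Our selection gadget extends the case $k=1$ of [20, Example 1]. The new ingredient is a five-cycle that lets popularity test the exact value selected.

FPT algorithms for hard stable matching problems are known for other parameters: the treewidth of the rotation digraph [11], the range of the preferences [4], and the crossing distance of a roommates instance from a marriage instance [5]. For $\Delta^{\mathrm{vert}}$ we know of no earlier improvement on [20].

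Our algorithm for stable matchings uses their median structure [3, 22] and Eppstein's matching argument for lattice dimension [7]. Its last step adapts Chan's variable elimination for orthants [1] to semirings. Related constraint problems with few ordered variables have been solved through twin-width [13, 17].

**Organization.** Section 2 fixes notation and states the results we quote. Section 3 defines the problems and proves three basic lemmas. Section 4 treats popular matchings and Section 5 treats stable matchings. Section 6 lists the gaps that remain.

## 2 Preliminaries

### 2.1 Preference systems

We write $[n]=\{1,\dots,n\}$. A *preference system* $\mathcal I$ consists of a graph $G=(V,E)$ and, for each vertex, a strictly ordered list of its neighbors. Lists are written from best to worst, and $N=|V|$.

**Master lists.** A *master list* is a linear order of $V$ that agrees with every list. A *swap* exchanges two consecutive entries of one list. We denote by $\Delta^{\mathrm{swap}}(\mathcal I)$, $\Delta^{\mathrm{edge}}(\mathcal I)$ and $\Delta^{\mathrm{vert}}(\mathcal I)$ the least number of swaps, edge deletions and vertex deletions, respectively, after which a master list exists. These satisfy $\Delta^{\mathrm{swap}}\ge\Delta^{\mathrm{edge}}\ge\Delta^{\mathrm{vert}}$ [20].

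**Stable matchings.** For a matching $M$, let $r_v(M)$ be the position of $v$'s partner in $v$'s list, or $\deg(v)+1$ if $v$ is unmatched. An edge *blocks* $M$ if both endpoints prefer it to their situation in $M$. The set of blocking edges is $\mathrm{bp}(M)$, and $M$ is *stable* if this set is empty. The set of stable matchings is $\mathcal S(\mathcal I)$.

**Fact 1 ([10]).** *One can decide in polynomial time whether some stable matching avoids a given set of edges.*

**Fact 2 ([12]).** *Let $G$ be bipartite with sides $A$ and $W$. One can compute in polynomial time a poset of rotations whose downward closed sets correspond bijectively to the stable matchings. Under any edge weights, the weight of a matching is a constant plus a sum of weights of the rotations in its set. Each statement "$r_a(M)\ge t$" with $a\in A$, or "$r_b(M)<t$" with $b\in W$, is either constant or says that a particular rotation is in the set. All these data are computable in polynomial time.*

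**Popular matchings.** A matching $M$ is *popular* if there is no matching $M'$ such that more vertices prefer $M'$ to $M$ than prefer $M$ to $M'$. Define $\mathrm{wt}_M(e)$ to be $2$ if $e$ blocks $M$, to be $-2$ if both endpoints of $e$ strictly prefer their partners in $M$, and to be $0$ otherwise. Let $G_M$ be $G$ without the edges of weight $-2$.

**Fact 3 ([14]).** *A matching $M$ is popular if and only if $G_M$ contains none of the following: an alternating cycle through a blocking edge, an alternating path from an unmatched vertex through a blocking edge, or an alternating path through two blocking edges.*

The next fact is the usual characterization by dual witnesses, with signs reversed on one side.

**Fact 4 ([18], see also [8]).** *Let $G$ be bipartite with sides $A$ and $W$. A matching $M$ is popular if and only if there is a function $\lambda:V\to\{-1,0,1\}$, called a witness, that vanishes on unmatched vertices, is equal on the two ends of each edge of $M$, and satisfies*
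$$\lambda(a)-\lambda(b)\ge \mathrm{wt}_M(ab)\qquad\text{for all }ab\in E\text{ with }a\in A,\ b\in W.$$

### 2.2 Computational complexity

We follow the terminology of [6] and write $\mathrm{poly}$ for a polynomial in the input length. The $k$-Clique problem on $n$-vertex graphs is W[1]-hard, and under ETH it has no $f(k)n^{o(k)}$ algorithm for any computable $f$ [2]. Under ETH, Independent Set has no $2^{o(n)}$ algorithm, even on graphs of maximum degree three [15, 16].

## 3 Problem definition and initial results

### 3.1 The problems

The input of **Max-Utility Popular Matching with Instability Costs** (MUPM) is a preference system, utilities $\omega:E\to\mathbb N$, costs $c:E\to\mathbb N$, a target $t$ and a budget $\beta$. The task is to find a popular matching $M$ with $\omega(M)\ge t$ and $c(\mathrm{bp}(M))\le\beta$. As in [20, Section 5.2], we assume that every cost is at least $1$.

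A stable matching is *egalitarian* if it minimizes the sum of $r_v(M)$ over the matched vertices. In a bipartite system, take this sum separately on each side. A stable matching is *sex-equal* if it minimizes the absolute difference of the two sums, and *balanced* if it minimizes their maximum. The $j$-th *generalized median* gives each vertex of one side its $j$-th best outcome over all stable matchings, counted with multiplicity. It is itself a stable matching [22].

### 3.2 Cycles, medians and cuts

The structure described here is classical [3, 12, 22]. We include short proofs in the form we need.

**Lemma 5.** *Let $M,M'$ be stable matchings. Every nontrivial component of $M\triangle M'$ is an even cycle $v_0,v_1,\dots$ in which each $v_i$ prefers $v_{i+1}$ to $v_{i-1}$. For every linear order of the vertices of this cycle, there are an even $i$ and an odd $i$ for which the order ranks $v_{i-1}$ above $v_{i+1}$.*

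*Proof.* An edge $e$ of $M\triangle M'$ does not block the matching that omits it. Hence some endpoint *rejects* $e$, meaning that it has a second edge in $M\triangle M'$ and prefers that edge. A vertex rejects at most one edge. Each component therefore has at least as many vertices of degree two as it has edges. So it is a cycle, and each edge is rejected by exactly one endpoint. This gives the cyclic preferences.

If a linear order ranked $v_{i+1}$ above $v_{i-1}$ for every $i$ of one parity, it would contain a cycle. ∎

In particular, all stable matchings match the same vertices. Also, if $\mathcal I-S$ has a master list for some $S\subseteq V$, then every such cycle meets $S$.

**Lemma 6.** *For stable matchings $M_1,M_2,M_3$, there is a stable matching, their median, in which every $r_v$ equals the median of $r_v(M_1),r_v(M_2),r_v(M_3)$.*

*Proof.* Let $v$ be the median partner of $u$, so that $uv$ lies in one of the three matchings. By Lemma 5, in each $M_i$ that omits $uv$, one of $u,v$ is better off and the other is worse off than with $uv$. Hence $u$ is the median partner of $v$, and we obtain a matching. If an edge blocked it, each endpoint would prefer that edge in at least two of the $M_i$. The edge would then block one of the $M_i$. ∎

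A *half* is a nonempty proper subset of $\mathcal S(\mathcal I)$ of the form $\{M:r_v(M)<t\}$ or $\{M:r_v(M)\ge t\}$. A half $H$ and its complement $\overline H$ form a *cut*, and we say that $v$ *defines* this cut. Several vertices may define the same cut.

Any two distinct stable matchings are separated by a cut. The median of three stable matchings lies in a half exactly when at least two of the three do.

**Lemma 7.** *For every cut, there are two stable matchings separated by this cut and by no other.*

*Proof.* Let the cut be $\{H,\overline H\}$. Choose $M\in H$ and $M'\notin H$ separated by as few cuts as possible. Suppose that another half $H'\ne H$ contains $M$ but not $M'$. Pick $M''\in H\triangle H'$, and let $M^*$ be the median of $M,M',M''$.

On each cut that separates $M$ from $M'$, the matching $M^*$ sides with $M''$. On every other cut it sides with both $M$ and $M'$. If $M''\in H\setminus H'$, the pair $(M^*,M')$ contradicts minimality. Otherwise the pair $(M,M^*)$ does. ∎

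## 4 Popular matchings close to a master list

### 4.1 General graphs

**Theorem 8.** *For every fixed $\beta\ge1$, deciding whether a strict preference system has a perfect popular matching with at most $\beta$ blocking edges is W[1]-hard with parameter $k=\Delta^{\mathrm{vert}}$. Under ETH, it cannot be solved in time $f(k)N^{o(k)}$ for any computable $f$. Both statements also hold if $k$ is the size of a given set of vertices whose deletion leaves a master list.*

This problem is MUPM with unit utilities, unit costs and $t=N/2$.

In the reduction, each of $k$ exceptional agents selects a value $h\in[n]$. Whether an edge belongs to $G_M$ depends only on threshold conditions, such as $j\le h$ or $j\ge h$. We use an odd cycle to make an alternating path pass both tests for the same $j$, so that it detects $j=h$.

**Construction.** Let $F$ be a graph on $[n]$ and let $k\ge2$. Two pairs $(i,j),(i',j')\in[k]\times[n]$ *conflict* if $i\ne i'$ and $jj'\notin E(F)$. This includes the case $j=j'$.

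Create four vertices $p,q,p',q'$. For each $i\in[k]$, create a gadget with vertices
$$s^i,\qquad w^i_1,\dots,w^i_{n+1},\qquad a^i_j,\ b^i_j,\ c^i_j,\ d^i_j,\ m^i_j\quad(j\in[n]).$$
Thus $N=(6n+2)k+4$. We omit the superscript when working inside one gadget.

The lists below define the system $\mathcal I_F$. Here $j\in[n]$, and entries with index $0$ are omitted.

| Vertex | Preference list |
|---|---|
| $p$ | $q,\ p'$ |
| $q$ | $p,\ q'$ |
| $p'$ | $s^1,\dots,s^k,\ p$ |
| $q'$ | $s^1,\dots,s^k,\ q$ |
| $s$ | $w_n,\dots,w_1,\ p',\ q'$ |
| $w_j$ | $b_{j-1},\ m_{j-1},\ a_j,\ s,\ m_j$ |
| $w_{n+1}$ | $b_n,\ m_n$ |
| $m_j$ | $w_j,\ c_j,\ w_{j+1}$ |
| $a_j$ | $b_j,\ w_j$ |
| $b_j$ | $a_j,\ w_{j+1}$ |
| $c_j$ | $d_j,\ m_j$ |
| $d^i_j$ | $D^-_{i,j},\ c^i_j,\ D^+_{i,j}$ |

The sequences $D^-_{i,j}$ and $D^+_{i,j}$ consist of the vertices $d^{i'}_{j'}$ for which $(i',j')$ conflicts with $(i,j)$, with $i'<i$ and $i'>i$ respectively. Both are in lexicographic order of $(i',j')$. Note the five-cycles $w_j,a_j,b_j,w_{j+1},m_j$.

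After deleting $s^1,\dots,s^k$, the following is a master list. Start with $p,q,p',q'$ and continue with the gadgets in increasing order of $i$. Within a gadget, list the blocks
$$a_j,\ b_j,\ w_j,\ c_j,\ d_j,\ m_j$$
for $j=1,\dots,n$, and then $w_{n+1}$. Every remaining list agrees with this order, so $\Delta^{\mathrm{vert}}(\mathcal I_F)\le k$.

For $\mathbf h=(h_1,\dots,h_k)\in[n]^k$, define a perfect matching $M_{\mathbf h}$. It contains $pp'$ and $qq'$. In gadget $i$, writing $h=h_i$, it contains
$$sw_h,\qquad w_jm_j\ \ (j<h),\qquad m_jw_{j+1}\ \ (j\ge h),\qquad a_jb_j,\ c_jd_j\ \ (j\in[n]).$$

**Lemma 9.** *The perfect matchings of $\mathcal I_F$ with at most one blocking edge are exactly the matchings $M_{\mathbf h}$. Each is blocked only by $pq$. The graph $G_{M_{\mathbf h}}$ is obtained from $G$ by deleting, in each gadget, the edges $a_jw_j$ with $j>h$ and the edges $c_jm_j$ with $j<h$.*

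*Proof.* The edge $pq$ blocks $M_{\mathbf h}$. The table lists every other edge $uv\notin M_{\mathbf h}$. A plus means that the endpoint prefers the edge to its partner, and a minus means the opposite.

| Edge $uv$ | Vote of $u$ | Vote of $v$ |
|---|---|---|
| $sp'$, $sq'$ | $-$ | $+$ |
| $sw_j$, $j<h$ | $-$ | $+$ |
| $sw_j$, $j>h$ | $+$ | $-$ |
| $m_jw_{j+1}$, $j<h$ | $-$ | $+$ |
| $w_jm_j$, $j\ge h$ | $-$ | $+$ |
| $b_jw_{j+1}$ | $-$ | $+$ |
| $d^i_jd^{i'}_{j'}$, $i<i'$ | $-$ | $+$ |
| $a_jw_j$ | $-$ | $+$ exactly if $j\le h$ |
| $c_jm_j$ | $-$ | $+$ exactly if $j\ge h$ |

This proves the claims about $M_{\mathbf h}$.

Conversely, let $M$ be perfect with at most one blocking edge. If some $s^i$ is matched to $p'$ or $q'$, then gadget $i$ contains a blocking edge. Indeed, if $a_1b_1\notin M$, this edge blocks. Otherwise $w_1$ is matched to $m_1$, and $sw_1$ blocks.

If $pq\in M$, then $p'$ and $q'$ are matched into two different gadgets, which gives two blocking edges. Hence $pp',qq'\in M$, the edge $pq$ blocks, and no other edge does.

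Since $a_j$ and $b_j$ rank each other first, every $a_jb_j$ is in $M$. By induction on $i$, so is every $c^i_jd^i_j$: all vertices of $D^-_{i,j}$ are matched inside their own gadgets, so this edge would block if it were absent.

What remains of each gadget is $s$ and the path $w_1,m_1,\dots,m_n,w_{n+1}$. The vertex $s$ is matched to some $w_h$, and the rest of the path then has a unique perfect matching. ∎

**Lemma 10.** *The matching $M_{\mathbf h}$ is popular if and only if no two of the pairs $(i,h_i)$ conflict.*

*Proof.* Write $M=M_{\mathbf h}$. It is perfect and has one blocking edge. By Fact 3, it is popular exactly when $G_M$ has no alternating cycle through $pq$.

By Lemma 9, gadget $i$ contains the following alternating path of $G_M$, which starts and ends with an edge of $M$:
$$P^i=(s,\ w_h,\ a_h,\ b_h,\ w_{h+1},\ m_h,\ c_h,\ d_h).$$
Suppose that $(i,h_i)$ and $(i',h_{i'})$ conflict. Then the last vertices of $P^i$ and $P^{i'}$ are adjacent in $G_M$. Traversing $p,p'$, then $P^i$, then $P^{i'}$ backwards, and then $q',q$ gives an alternating cycle through $pq$. So $M$ is not popular.

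Now suppose that there is no conflict. Switching $M$ along an alternating cycle of $G_M$ through $pq$ would give a perfect matching of $G'=G_M-\{p,q\}$. We show that $G'$ has none.

Let $T$ contain the following vertices from each gadget:
$$s,\qquad c_h,\qquad b_j,\ m_j\ \ (h<j\le n),\qquad d_j\ \ (j\ne h).$$
Partition the other vertices of the gadget into the set
$$K=\{w_1,\dots,w_{h+1}\}\cup\{a_j,b_j,m_j:j\le h\}$$
of size $4h+1$, and the singletons
$$d_h,\qquad a_j,\ w_{j+1}\ \ (h<j\le n),\qquad c_j\ \ (j\ne h).$$
The gadget contributes $2+2(n-h)+(n-1)$ vertices to $T$ and equally many odd parts. Together with $\{p'\}$ and $\{q'\}$, we obtain $|T|+2$ odd parts.

Every edge of $G'$ meets $T$ or lies inside one of the sets $K$:

- All edges at $s$, $p'$ or $q'$ meet $T$.
- The edges $w_jm_j$, $m_jw_{j+1}$, $a_jb_j$ and $b_jw_{j+1}$ lie in $K$ if $j\le h$, and meet $T$ otherwise.
- The edge $a_jw_j$ is present only if $j\le h$, and then it lies in $K$.
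- The edge $c_jm_j$ is present only if $j\ge h$, and then it meets $T$.
- Every edge $c_jd_j$ meets $T$.
- An edge between two gadgets avoids $T$ only if it is $d^i_{h_i}d^{i'}_{h_{i'}}$. No such edge exists, because there is no conflict.

In a perfect matching of $G'$, each of the $|T|+2$ odd parts would need its own partner in $T$. This is impossible. ∎

*Proof (of Theorem 8).* The pairs $(i,h_i)$ are free of conflicts exactly when $h_1,\dots,h_k$ are distinct and form a clique of $F$. By Lemmas 9 and 10, the construction is therefore a polynomial-time reduction from $k$-Clique for $\beta=1$. It comes with a deletion set of size $k$, and $N=O(kn)$. Both lower bounds follow.

For larger $\beta$, add $\beta-1$ disjoint paths on four vertices, in each of which the two inner vertices rank each other first. Such a path has a master list. Its only perfect matching has one blocking edge and contains none of the obstructions of Fact 3. ∎

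The reduction also preserves the exact exponent. Fix $k$ and $\gamma\ge2$. An $O(N^\gamma)$ algorithm for $\beta=1$ and $\Delta^{\mathrm{vert}}\le k$ would solve $k$-Clique in time $O(n^\gamma)$.

### 4.2 Bipartite graphs

Unless $\mathrm{FPT}=\mathrm{W}[1]$, the odd cycles in our construction cannot be avoided.

**Theorem 11.** *On strict bipartite systems with all costs at least $1$, MUPM can be solved in time $3^k(|E|+1)^\beta\cdot\mathrm{poly}$, where $k=\Delta^{\mathrm{vert}}$.*

*Proof.* Let $A$ and $W$ be the two sides. We try each of the at most $(|E|+1)^\beta$ sets $B\subseteq E$ with $c(B)\le\beta$, and maximize utility over the popular matchings with $\mathrm{bp}(M)=B$. Every such matching is stable in $\mathcal I-B$.

Let $G^*$ be the graph on $V$ formed by all edges of stable matchings of $\mathcal I-B$. It can be computed using Fact 1. Its components are of three kinds: isolated vertices, which are never matched; single edges, which are always used; and the others, which we call *mobile*. A mobile component contains a cycle as in Lemma 5. Hence there are at most $k$ mobile components.

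If $M\in\mathcal S(\mathcal I-B)$ has a witness $\lambda$ in $\mathcal I$, then $\lambda$ is constant on each component of $G^*$. To see this, take $M'\in\mathcal S(\mathcal I-B)$ and a cycle of $M\triangle M'$. Its edges have weight $0$ by Lemma 5. So $\lambda(a)\ge\lambda(b)$ on its $M'$-edges and $\lambda(a)=\lambda(b)$ on its $M$-edges. Going around the cycle forces equality throughout.

Set $\lambda=0$ on isolated vertices, and try all at most $3^k$ choices of $\lambda$ on the mobile components. Now **for every vertex, either its value of $\lambda$ or its partner is known**.

Introduce one Boolean variable for each rotation of $\mathcal I-B$, with implications expressing downward closure. For each single-edge component $C$, introduce variables $[\lambda(C)<0]$ and $[\lambda(C)<1]$, where the first implies the second.

For an edge $ab$ with $a\in A$, let $P_{ab}$ say that $a$ has no partner better than $b$. Let $Q_{ab}$ say that $b$ has a partner better than $a$. By Fact 2, each is a constant or a rotation variable.

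For $ab\in B$, we require $P_{ab}$, $\neg Q_{ab}$, $\lambda(a)=1$ and $\lambda(b)=-1$. These conditions say exactly that $ab$ blocks and satisfies the witness inequality. Each of them is constant or fixes a variable.

For $ab\notin B$, the weight is $-2$ if $\neg P_{ab}\wedge Q_{ab}$, and $0$ otherwise. The witness inequality thus says that $\lambda(a)<\lambda(b)$ implies $\neg P_{ab}\wedge Q_{ab}$. Equivalently, for both $\tau\in\{0,1\}$,
$$[\lambda(a)<\tau]\wedge P_{ab}\ \Rightarrow\ [\lambda(b)<\tau],\qquad\quad [\lambda(a)<\tau]\ \Rightarrow\ [\lambda(b)<\tau]\vee Q_{ab}.$$
In the first formula, one of the two statements about $a$ is a constant. In the second, one of the two statements about $b$ is a constant.

Thus every constraint is constant, fixes a variable, or is an implication between two variables. By Fact 4, the satisfying assignments describe exactly the matchings with $\mathrm{bp}(M)=B$, together with a witness extending our choice. The utility is an affine function of the variables. Maximizing it is a maximum-weight closure problem, which one minimum cut computation solves [19]. ∎

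## 5 Stable matchings close to a master list

### 5.1 The number of stable matchings

**Theorem 12.** *For every $k\ge0$, the maximum number of stable matchings in a strict, not necessarily bipartite, preference system with $\Delta^{\mathrm{swap}}\le k$ is $2^{\lfloor k/2\rfloor}$.*

*Proof.* Fix a master list reachable by at most $k$ swaps. An *inversion* is a triple $(v,a,b)$ such that $v$ prefers $a$ to $b$ and the master list disagrees. Each swap changes one comparison, so there are at most $k$ inversions.

Given a cut, take $M,M'$ as in Lemma 7 and a cycle of $M\triangle M'$. By Lemma 5, there are two distinct inversions of the form $(v_i,v_{i+1},v_{i-1})$ on this cycle. Assign them to the cut.

An assigned inversion $(v,a,b)$ determines its cut. Indeed, the half in which $v$ has a partner at least as good as $a$ separates $M$ from $M'$, and only one cut does so. There are therefore at most $\lfloor k/2\rfloor$ cuts. A stable matching is determined by its side of each cut, which proves the upper bound.

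The example from [20] attains it. Take $\lfloor k/2\rfloor$ disjoint four-cycles with cyclic preferences. Each has two stable matchings and swap distance two. ∎

### 5.2 Optimization over stable matchings

At vertex distance $k$ there may be $\binom{N/2}{k}$ stable matchings, but we can count and optimize without listing them.

**Theorem 13.** *Let $\mathcal I$ be a strict preference system and $k=\Delta^{\mathrm{vert}}(\mathcal I)$. In time $2^{O(k\log k)}\cdot\mathrm{poly}$, one can*

1. *count the stable matchings;*
2. *find an egalitarian or maximum-weight stable matching, if a stable matching exists, where weights are integers given in binary;*
3. *find a sex-equal, balanced or generalized median stable matching, if $\mathcal I$ is bipartite.*

We first describe the stable matchings by at most $k$ integer coordinates. A *ray* is a set of the form $\{x:x\ge a\}$ or $\{x:x<a\}$. A *clause* forbids the combination $x_i\in P$ and $x_j\in Q$, where $i\ne j$ and $P,Q$ are rays.

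**Lemma 14.** *Suppose that $|\mathcal S(\mathcal I)|\ge2$. In polynomial time, one can construct a set of clauses on at most $k$ variables $x_i\in\{0,\dots,n_i\}$, with $n_i\le2|E|$, whose solutions correspond bijectively to the stable matchings. Each statement "$r_v(M)\ge t$" is constant or equivalent to one coordinate lying in a ray, and these descriptions are computed as well.*

*Proof.* All stable matchings match the same vertices. So Fact 1 lets us test whether any given conjunction of statements $r_v\ge t$ and $r_v<t$ is satisfiable. We can therefore list the halves and decide which are equal or disjoint. Let $z\le2|E|$ be the number of cuts.

Call a set of cuts a *chain* if one can choose a half from each so that $H_1\supsetneq H_2\supsetneq\cdots$. The cuts defined by one vertex form a chain.

Let $S$ be a set of $k$ vertices whose deletion leaves a master list. Given a cut, take $M,M'$ as in Lemma 7. By Lemma 5, some $s\in S$ has different partners in $M$ and $M'$, so $s$ defines that cut. Hence the cuts can be partitioned into at most $k$ chains.

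We find such a partition without knowing $S$, following [7]. Form a graph on the halves by joining two halves if they are disjoint and belong to different cuts. A partition into $k'$ chains gives a matching of size $z-k'$ in this graph, consisting of the pairs $\{\overline H_j,H_{j+1}\}$.

Conversely, add all complementary pairs to a matching of size $\mu$. Along a resulting path or cycle $H_1,\overline H_1,H_2,\overline H_2,\dots$ we have $H_{j+1}\subsetneq H_j$. So there are no cycles, and the paths give a partition into $z-\mu$ chains. A maximum matching thus yields at most $k$ chains.

For the $i$-th chain $H^i_1\supsetneq\dots\supsetneq H^i_{n_i}$, let $x_i(M)$ be the number of these halves that contain $M$. Then $M\in H^i_j$ exactly when $x_i(M)\ge j$. This proves that $M\mapsto x(M)$ is injective, and it gives the description of the statements $r_v(M)\ge t$.

Every vector $x$ selects one half of each cut. It comes from a stable matching exactly when the selected halves have a common member. For this it suffices that they intersect pairwise. Indeed, given three or more pairwise intersecting halves, take by induction three matchings that lie in all of them except possibly the first, second and third, respectively. Their median lies in all of them.

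Halves selected from the same chain always intersect. It remains to add one clause for each disjoint pair of halves from different chains. ∎

The next lemma follows the elimination scheme of [1]. We use dyadic intervals so that no subtraction is needed, which allows maximization as well as counting.

**Lemma 15.** *Consider clauses on $k$ variables with domain $D=\{0,\dots,n-1\}$, and functions $g_i$ from $D$ to a commutative semiring. The sum of $\prod_i g_i(x_i)$ over all solutions can be computed with $2^{O(k\log k)}n^{O(1)}$ steps and semiring operations.*

*Proof.* By padding with values of weight zero, assume that $n$ is a power of two. We discard duplicate clauses throughout.

Call $\varphi(x_i)\le\psi(x_j)$ a *comparison* if $\varphi$ and $\psi$ are integer-valued and monotone, each in either direction. If $i\ne j$, a comparison is a conjunction of clauses: for each value $t$ of $\varphi$, forbid $\varphi(x_i)\ge t$ together with $\psi(x_j)<t$. If $i=j$, we enforce it by setting values of $g_i$ to zero. Strict inequalities are handled in the same way.

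For $k=1$, sum directly. Otherwise we eliminate $x_k$. Group the clauses containing $x_k$ by their other variable and by the directions of their two rays. Together they say that $x_k\in[L,U)$, where
$$L=\max_e L_e,\qquad U=\min_e U_e.$$
Here $e$ ranges over $2(k-1)$ indices. Each $L_e$ and $U_e$ is a monotone function of one other variable, with values in $\{0,\dots,n\}$.

A *dyadic interval* has the form $[u2^\ell,(u+1)2^\ell)$ with integers $u,\ell\ge0$. It is the left or the right child of a dyadic interval of twice its length. The interval $[L,U)$, which may be empty, is partitioned by its maximal dyadic subintervals. For each $\ell\le\log_2n$, these are as follows.

- A left child $[a,a+2^\ell)$ occurs exactly when $a=2^{\ell+1}\lfloor U/2^{\ell+1}\rfloor$, $L\le a$ and $a+2^\ell\le U$.
- A right child $[b-2^\ell,b)$ occurs exactly when $b=2^{\ell+1}\lceil L/2^{\ell+1}\rceil$, $L\le b-2^\ell$ and $b\le U$.

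Branch on $\ell$ and on the type of the subinterval $J$ containing $x_k$. For a left child, also branch on the first index $e$ with $U_e=U$. For a right child, branch on the first $e$ with $L_e=L$. Every solution belongs to exactly one branch.

Within a branch, the endpoints of $J$ are monotone functions of a single variable $x_j$. All conditions on $x_1,\dots,x_{k-1}$ that define the branch are conjunctions of comparisons. Impose them, multiply $g_j(x_j)$ by $\sum_{y\in J\cap D}g_k(y)$, and remove $x_k$ together with its clauses.

This expresses the answer as a sum over at most $4k(1+\log_2n)$ instances with $k-1$ variables. The recursion has at most $(4k)^k(1+\log_2n)^k$ leaves. Finally, $(1+\log_2n)^k\le k!\exp(1+\log_2n)=k!\,n^{O(1)}$. ∎

*Proof (of Theorem 13).* Fact 1 handles systems with at most one stable matching. For the others, apply Lemma 14.

Consider an objective $\Phi(M)=\sum_v\Phi_v(r_v(M))$. We have
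$$\Phi_v(r_v)=\Phi_v(1)+\sum_{t\ge2}\bigl(\Phi_v(t)-\Phi_v(t-1)\bigr)\,[r_v\ge t].$$
Each indicator depends on at most one coordinate. So we can write $\Phi$ as a constant plus a sum of functions of single coordinates. Rank sums have this form, and so does twice the weight of a matching.

Apply Lemma 15 over the natural numbers to count, and over the $(\max,+)$ semiring to optimize weight or egalitarian cost.

For the sex-equal and balanced objectives, use Laurent polynomials in two indeterminates to compute
$$\sum_{M\in\mathcal S(\mathcal I)}Y^{\Phi_A(M)}Z^{\Phi_W(M)},$$
where $\Phi_A$ and $\Phi_W$ are the rank sums of the two sides. Both optima can be read from its nonzero coefficients.

Every intermediate value is a sum of at most $n^k$ products of at most $k$ initial values, where $n=O(|E|)$. All exponents are polynomially bounded. Each semiring operation therefore takes polynomial time.

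To recover an optimal matching, fix the coordinates one at a time, giving excluded values the zero of the semiring. For generalized medians, count the stable matchings with $r_v<t$ for every $v$ and $t$. These counts determine each vertex's $j$-th best outcome. ∎

**Necessity of an exponential dependence.** The function of $k$ cannot be made subexponential, even for the largest of the three distances. We use a bounded-degree variant of the standard hardness argument for egalitarian roommates matchings, which goes back to Feder [9].

**Proposition 16.** *Under ETH, an egalitarian stable matching in a strict, not necessarily bipartite, system cannot be found in time $2^{o(\Delta^{\mathrm{swap}})}\cdot\mathrm{poly}$.*

*Proof.* Take an $n$-vertex graph of maximum degree three. For each vertex $u$ of degree $d$, create agents with the lists
$$u_0:\ u_1,\ (v_0:v\text{ adjacent to }u),\ u_3;\qquad u_1:\ u_2,\ y^u_1,\dots,y^u_{d+1},\ u_0;$$
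$$u_2:\ u_3,\ u_1;\qquad u_3:\ u_0,\ u_2.$$
Each $y^u_j$ has one more neighbor, of degree one, which it ranks first. These two agents are matched together in every stable matching.

If $u_0$ is matched to neither $u_1$ nor $u_3$, then stability forces $u_2u_3$, and $u_0u_1$ blocks. So each four-cycle uses either $\{u_0u_1,u_2u_3\}$, at cost $d+7$, or $\{u_0u_3,u_1u_2\}$, at cost $d+6$.

A combination of these choices is stable exactly when the vertices making the cheaper choice are independent. An egalitarian matching thus gives a maximum independent set. There are $O(n)$ lists, each of length at most six, so $\Delta^{\mathrm{swap}}=O(n)$. ∎

## 6 Summary and further research

The table compares our results with those of [20]. Preferences are strict, $\beta$ is constant, and costs are at least $1$. Polynomial factors are omitted, and † marks results that assume ETH.

| Problem | Parameter $k$ | Bound in [20] | This paper |
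|---|---|---|---|
| MUPM, general graphs, $\beta\ge1$ | $\Delta^{\mathrm{vert}}$ | $N^k$ | W[1]-hard; no $f(k)N^{o(k)}$ † |
| MUPM, bipartite graphs | $\Delta^{\mathrm{vert}}$ | $N^k$ | $3^k$ |
| Egalitarian or maximum-weight stable roommates | $\Delta^{\mathrm{vert}}$ | $N^k$ | $2^{O(k\log k)}$; no $2^{o(k)}$ † |
| Sex-equal, balanced or median stable matching | $\Delta^{\mathrm{vert}}$ | $N^k$ | $2^{O(k\log k)}$ |
| Maximum number of stable matchings | $\Delta^{\mathrm{swap}}\le k$ | at most $2^k$ | exactly $2^{\lfloor k/2\rfloor}$ |

Two gaps seem worth closing. For MUPM in general graphs with fixed $\beta\ge1$, the optimal exponent lies between that of $k$-Clique and $k+O(1)$, and we do not know whether fast matrix multiplication helps as it does for cliques. For stable matchings, we do not know whether the bound $2^{O(k\log k)}$ in Theorem 13 can be lowered to $2^{O(k)}$.

## References

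1. T. M. Chan. Klee's measure problem made easy. FOCS 2013.
2. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
3. C. T. Cheng, A. Lin. Stable roommates matchings, mirror posets, median graphs, and the local/global median phenomenon in stable matchings. *SIAM J. Discrete Math.* 25, 2011.
4. C. T. Cheng, W. Rosenbaum. Stable matchings with restricted preferences: structure and complexity. *ACM Trans. Econ. Comput.*, 2022.
5. C. T. Cheng, W. Rosenbaum. Bridging the gap between stable marriage and stable roommates: a parameterized algorithm for optimal stable matchings. arXiv:2603.26943, 2026.
6. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
7. D. Eppstein. The lattice dimension of a graph. *European J. Combin.* 26, 2005.
8. Y. Faenza, T. Kavitha, V. Powers, X. Zhang. Popular matchings and limits to tractability. SODA 2019.
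9. T. Feder. A new fixed point approach for stable networks and stable marriages. *J. Comput. Syst. Sci.* 45, 1992.
10. T. Fleiner, R. W. Irving, D. F. Manlove. Efficient algorithms for generalized stable marriage and roommates problems. *Theor. Comput. Sci.* 381, 2007.
11. S. Gupta, S. Saurabh, M. Zehavi. On treewidth and stable marriage. arXiv:1707.05404, 2017.
12. D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
13. M. Hatzel et al. Fixed-parameter tractability of Directed Multicut with three terminal pairs parameterized by the size of the cutset: twin-width meets flow-augmentation. SODA 2023.
14. C.-C. Huang, T. Kavitha. Popular matchings in the stable marriage problem. *Inf. Comput.* 222, 2013.
15. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
16. D. S. Johnson, M. Szegedy. What are the least tractable instances of max independent set? SODA 1999.
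17. P. Jonsson, V. Lagerkvist, J. M. de Vlas, M. Wahlström. Going beyond twin-width? CSPs with unbounded domain and few variables. arXiv:2508.16389, 2025.
18. T. Kavitha. Popular half-integral matchings. ICALP 2016.
19. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1976.
20. I. Schlotter. Recognizing when a preference system is close to admitting a master list. arXiv:2212.03521, 2022; WALCOM 2023.
21. I. Schlotter, Á. Cseh. Maximum-utility popular matchings with bounded instability. arXiv:2205.02189, 2022.
22. C.-P. Teo, J. Sethuraman. The geometry of fractional stable matchings and its applications. *Math. Oper. Res.* 23, 1998.
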